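# The Least Degree of an Unbiased Measure of Conditional Mean Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional martingale difference divergence of Fang, Yuan, Yin and Ye is the expectation of a function of four observations. It characterizes conditional mean independence when the predictor is independent of the conditioning vector. We ask how many observations are needed without that independence. We consider measures that are finite and nonnegative under every law with a bounded response. Suppose that the predictor is an unknown linear function of $d$ conditioning variables plus independent noise of unknown law. We prove that the least number of observations with which such a measure can characterize conditional mean independence is exactly $2d+4$. The same number holds for conditional independence. An explicit kernel measure attains it, with no consistent estimate of any regression and no moment condition on the predictors. In these designs the measure gives a screening rule that recovers the conditionally active set, assuming a finite response variance and a minimum signal strength.

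## 1. Introduction

Many dependence measures are expectations of a fixed function of a few independent observations. The number of observations is called the degree (Halmos, 1946). Hoeffding's (1948) measure has a kernel of degree five. Distance covariance (Székely et al., 2007), the sign covariance of Bergsma and Dassios (2014), and the martingale difference divergence of Shao and Zhang (2014) have kernels of degree four. All can be estimated without bias by $U$-statistics, which makes them convenient for variable screening.

Conditional screening concerns a response $V$, a predictor $\boldsymbol X$, a conditioning vector $\boldsymbol U$, and the relation
$$E(V\mid \boldsymbol U,\boldsymbol X)=E(V\mid \boldsymbol U)\quad\text{a.s.}\tag{1.1}$$
The partial martingale difference divergence of Park et al. (2015) does not characterize (1.1). Methods that target (1.1) usually estimate a regression first, by least squares (Jin et al., 2018), by general learners (Lundborg et al., 2024), or by sieves (Lee and Zhang, 2026). Some assumption is unavoidable, because conditioning on a continuous variable is hard (Bergsma, 2004; Shah and Peters, 2020).

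Fang et al. (2022) took another route. Their conditional martingale difference divergence, $\mathrm{CMD}_{\mathcal H}$, has degree four and needs no moments of the predictors. It characterizes (1.1) when $\boldsymbol U\perp\boldsymbol X$. They regard this assumption as a convenience of the proof, and suggest a smoothed conditional version as future work. Their algorithm handles dependence by replacing $\boldsymbol X$ with its least squares residual on $\boldsymbol U$. That step is suited to designs
$$\boldsymbol X=B\boldsymbol U+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\perp\boldsymbol U,\tag{1.2}$$
which include all Gaussian designs. Estimated residuals, however, are no longer an i.i.d. sample, and the $U$-statistic theory does not cover them.

Two questions follow. Does any measure of finite degree characterize (1.1) under (1.2), when $B$, the noise law and $E(V\mid\boldsymbol U)$ are all unknown? If so, what is its least degree? We have not found either question in the literature.

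Our results are as follows. First, we construct such a measure of degree $2d+4$, where $d=\dim\boldsymbol U$. Second, we prove that no smaller degree is possible among measures that, like $\mathrm{CMD}^2_{\mathcal H}$, are finite and nonnegative under every law with a bounded response. Thus each conditioning variable with an unknown coefficient costs exactly two observations. This lower bound is our main result. Third, under (1.2), a finite response variance and a minimum signal condition, screening by the new measure recovers the conditionally active set.

The construction borrows an idea from the cyclic permutation test of Lei and Bickel (2021): cyclically shifted linear statistics can be given the same regression part, and hence the same law. They test coefficients in a linear model with exchangeable errors. Here the law of $V$ given $(\boldsymbol U,\boldsymbol X)$ is unrestricted, and every alternative must be detected. The lower bound is a statement about unbiased estimators of zero. Lei and Wooldridge (2022) review this subject for linear models defined by moment conditions.

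Section 2 presents the measure and the degree theorem. Section 3 treats screening, and Section 4 concludes. All proofs are in the appendix.

## 2. General methodology

**Notations.** Let $V\in\mathbb R$, $\boldsymbol U\in\mathbb R^d$ and $\boldsymbol X\in\mathbb R^q$, with $q\ge1$. Let $Z_i=(V_i,\boldsymbol U_i,\boldsymbol X_i)$ be i.i.d. copies of $Z=(V,\boldsymbol U,\boldsymbol X)$. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\mathrm i$ for the imaginary unit. Fix positive even probability densities $w_1$ on $\mathbb R^d$ and $w_2$ on $\mathbb R^q$. Their Fourier transforms give translation-invariant kernels $k_1$ and $k_2$, for example Gaussian kernels.

For a known Borel map $\phi:\mathbb R^d\to\mathbb R^r$, let $\mathcal P_\phi$ be the class of all laws of $(\boldsymbol U,\boldsymbol X)$ such that
$$\boldsymbol X=B\phi(\boldsymbol U)+\boldsymbol\varepsilon,\qquad\boldsymbol\varepsilon\perp\boldsymbol U,$$
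for some $q\times r$ matrix $B$. The laws of $\boldsymbol U$ and $\boldsymbol\varepsilon$ are arbitrary. The case $r=0$ is independence, and $\phi(u)=u$ gives (1.2).

### 2.1 Cyclic Martingale Difference Divergence

**A motivating example.** The measure of Fang et al. (2022) is
$$\mathrm{CMD}^2_{\mathcal H}=\iint\big|E(Ve^{\mathrm i\langle t,\boldsymbol U\rangle+\mathrm i\langle s,\boldsymbol X\rangle})-E(Ve^{\mathrm i\langle t,\boldsymbol U\rangle})E(e^{\mathrm i\langle s,\boldsymbol X\rangle})\big|^2w_1(t)w_2(s)\,dt\,ds.$$
Take $V\equiv1$. Then (1.1) holds, yet $\mathrm{CMD}^2_{\mathcal H}>0$ whenever $\boldsymbol U$ and $\boldsymbol X$ are dependent. The measure compares $\boldsymbol X_1$ with $\boldsymbol X_2$, and these no longer have the same law given $\boldsymbol U_1$. We look for a replacement with the following properties.

**Definition 1.** Let $\mathcal P$ be a class of laws of $(\boldsymbol U,\boldsymbol X)$, and let $h$ be a real Borel function. The functional $\theta(P)=E_Ph(Z_1,\dots,Z_m)$ is an *exact divergence of degree $m$ on $\mathcal P$* if, for every law $P$ of $Z$ with $V$ bounded:

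(i) $\theta(P)$ is finite and nonnegative;

(ii) when the law of $(\boldsymbol U,\boldsymbol X)$ lies in $\mathcal P$, we have $\theta(P)=0$ if and only if (1.1) holds.

Thus $\mathrm{CMD}^2_{\mathcal H}$ is an exact divergence of degree four on the independent designs.

For $\mathcal P_\phi$ we use a block of $\ell=r+2$ observations. Let $W$ be the $\ell\times(r+1)$ matrix with rows $(1,\phi(\boldsymbol U_i)^T)$, and let $P_W$ be the orthogonal projection onto its column space. Put
$$\delta=(I-P_W)(e_1-e_2),\qquad c_0=0,\qquad c_i=\delta_1+\dots+\delta_i,$$
$$\boldsymbol T=\sum_{i=1}^{\ell}c_i\boldsymbol X_i,\qquad \tilde{\boldsymbol T}=\sum_{i=1}^{\ell}c_{i-1}\boldsymbol X_i .$$
Since $W^T\delta=0$,
$$c_\ell=0\qquad\text{and}\qquad\sum_ic_i\phi(\boldsymbol U_i)=\sum_ic_{i-1}\phi(\boldsymbol U_i)=:\gamma.\tag{2.1}$$
So the two weight vectors are cyclic shifts of each other, and both sums have the regression part $B\gamma$.

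**Definition 2.** For $t=(t_1,\dots,t_\ell)\in\mathbb R^{d\ell}$ and $s\in\mathbb R^q$, let
$$\Psi(t,s)=V_1\,e^{\mathrm i\sum_i\langle t_i,\boldsymbol U_i\rangle}\big(e^{\mathrm i\langle s,\boldsymbol T\rangle}-e^{\mathrm i\langle s,\tilde{\boldsymbol T}\rangle}\big).$$
Regard $\Psi$ as a random element of the $L^2$ space with weight $w_2(s)\prod_iw_1(t_i)$. The *cyclic martingale difference divergence* is
$$\mathrm{CyMD}^2(V,\boldsymbol X\mid\boldsymbol U)=\|E\Psi\|^2.$$

**Theorem 1.** *Assume $E|V|<\infty$.*

*(a) Let primes denote an independent second block. Then $\mathrm{CyMD}^2=E\,\mathrm{Re}\langle\Psi,\Psi'\rangle$, where*
$$\langle\Psi,\Psi'\rangle=V_1V_1'\prod_{i=1}^{\ell}k_1(\boldsymbol U_i,\boldsymbol U_i')\big\{k_2(\boldsymbol T,\boldsymbol T')-k_2(\boldsymbol T,\tilde{\boldsymbol T}')-k_2(\tilde{\boldsymbol T},\boldsymbol T')+k_2(\tilde{\boldsymbol T},\tilde{\boldsymbol T}')\big\}.$$

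*(b) If the law of $(\boldsymbol U,\boldsymbol X)$ lies in $\mathcal P_\phi$, then $\mathrm{CyMD}^2=0$ if and only if (1.1) holds.*

*(c) If $r=0$ and $\boldsymbol U\perp\boldsymbol X$, then $\mathrm{CyMD}^2=E\{k_1(\boldsymbol U_1,\boldsymbol U_2)\}\,\mathrm{CMD}^2_{\mathcal H}$.*

*In particular, $\mathrm{CyMD}^2$ is an exact divergence of degree $2r+4$ on $\mathcal P_\phi$.*

**Remark 1.** The vector $\boldsymbol U$ may be discrete or collinear. The function $E(V\mid\boldsymbol U=u)$ need not be smooth. The noise may have heavy tails, and its characteristic function may vanish on open sets.

### 2.2 The Least Degree

Call $\phi$ *nondegenerate* if $r=0$, or if $\phi(\boldsymbol U)$ has a Lebesgue density on $\mathbb R^r$ under some law of $\boldsymbol U$. The identity map is nondegenerate.

**Theorem 2.** *Let $\phi$ be nondegenerate. For every $q\ge1$, the least degree of an exact divergence on $\mathcal P_\phi$ is $2r+4$. In particular, it is $4$ for independent designs and $2d+4$ for the designs (1.2). The lower bound holds even if Definition 1 is imposed only for $V\in\{0,1\}$.*

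**Remark 2.** We do not assume that $\theta$ is a squared norm or has any invariance. A competing kernel need not split into two blocks. It may reuse observations, as Hoeffding's kernel does. Theorem 2 shows that no such device saves an observation.

**Remark 3.** The proof has three steps. Nonnegativity makes $h$ degenerate under every null law. Fourier analysis then shows that the spectrum of $h$ contains several rearrangements of one vector that the design matrix cannot distinguish. Finally, a generic design admits such a configuration only if it has at least $2r+4$ rows.

**Corollary 1.** *(a) Theorem 2 remains true when (1.1) is replaced in Definition 1 by $V\perp\boldsymbol X\mid\boldsymbol U$.*

*(b) If $d\ge1$, there is no exact divergence of any degree on the class of designs $\boldsymbol X=g(\boldsymbol U)+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\perp\boldsymbol U$ and $g$ an arbitrary Borel map.*

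Part (b) is expected from Bergsma (2004) and Shah and Peters (2020). Theorem 2 gives the exact rate at which the degree diverges as the design class grows.

### 2.3 Empirical Estimator

Split $n$ observations into $N=\lfloor n/(r+2)\rfloor\ge2$ blocks, giving i.i.d. elements $\Psi_1,\dots,\Psi_N$. By Theorem 1(a),
$$\widehat{\mathrm{CyMD}}{}^2=\frac1{N(N-1)}\sum_{b\ne b'}\langle\Psi_b,\Psi_{b'}\rangle\tag{2.2}$$
is unbiased. Under (1.1) and a design in $\mathcal P_\phi$, it is a degenerate $U$-statistic with mean exactly zero.

## 3. CyMD-based Variable Screening

Let $Y$ be a response and $X_1,\dots,X_p$ be predictors. Fix a conditional set $S$ and a map $\phi$ of $\boldsymbol X_S$ into $\mathbb R^r$. As in Fang et al. (2022), the target is
$$\mathcal D_S=\{j\notin S: E(Y\mid\boldsymbol X_S,X_j)\ne E(Y\mid \boldsymbol X_S)\text{ with positive probability}\}.$$
Let $\omega_j=\mathrm{CyMD}^2(Y,X_j\mid\boldsymbol X_S)$, and let $\hat\omega_j$ be its estimator (2.2). For a threshold $\tau>0$, select $\hat{\mathcal D}_S=\{j\notin S:\hat\omega_j\ge\tau\}$. We use three conditions.

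**(A1)** $\sigma^2=E(Y^2)<\infty$.

**(A2)** For each $j\notin S$, the law of $(\boldsymbol X_S,X_j)$ lies in $\mathcal P_\phi$.

**(A3)** $\min_{j\in\mathcal D_S}\omega_j\ge2\tau$.

With $\phi$ the identity, (A2) holds for Gaussian predictors with any covariance matrix. By Theorem 1, (A2) gives $\omega_j>0$ for $j\in\mathcal D_S$ and $\omega_j=0$ otherwise. Condition (A3) quantifies this gap.

**Theorem 3.** *Under (A1)–(A3),*
$$P(\hat{\mathcal D}_S=\mathcal D_S)\ge1-\frac{820\,\sigma^2\log(2ep)}{N\tau}.$$

**Remark 4.** If $\sigma$ is bounded and $\tau=cn^{-\kappa}$, recovery holds when $(r+2)\log p=o(n^{1-\kappa})$. The concentration argument is standard. What Theorem 1 adds is that inactive predictors have score exactly zero, however strongly they are correlated with $\boldsymbol X_S$.

## 4. Conclusion

For linear designs with independent noise, an exact divergence for conditional mean independence needs $2d+4$ observations, and this number suffices. The degree four of $\mathrm{CMD}^2_{\mathcal H}$ is the least possible under independence.

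The lower bound uses both parts of Definition 1(i). It does not cover measures that can be negative outside the design class, or that require moments of the predictors. For degenerate $\phi$, such as several powers of one scalar, we prove only the upper bound. We also make no claim about efficiency. Under an alternative, CyMD depends on $B$ and may be small when $r$ is large, so a measure of higher degree may have more power.

## Appendix

### A. Proof of Theorem 1

Since $\|\Psi\|\le2|V_1|$, part (a) follows from independence of the blocks and Fubini's theorem. If $r=0$, then $\boldsymbol T=\boldsymbol X_1$ and $\tilde{\boldsymbol T}=\boldsymbol X_2$. Under $\boldsymbol U\perp\boldsymbol X$, the factor $Ee^{\mathrm i\langle t_2,\boldsymbol U\rangle}$ then splits off from $E\Psi$, which gives (c).

For (b), let $g$ be the characteristic function of $\boldsymbol\varepsilon$. Using a regular conditional law, define
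$$Q(u,s)=E\big[\{V-E(V\mid\boldsymbol U)\}e^{\mathrm i\langle s,\boldsymbol\varepsilon\rangle}\,\big|\,\boldsymbol U=u\big].$$
For almost every $u$ this is continuous in $s$. The pairs $(\boldsymbol U,\boldsymbol X)$ and $(\boldsymbol U,\boldsymbol\varepsilon)$ generate the same $\sigma$-field. Hence (1.1) holds if and only if $Q(u,\cdot)\equiv0$ for almost every $u$.

Write $\mathcal U=(\boldsymbol U_1,\dots,\boldsymbol U_\ell)$. By (2.1), $\boldsymbol T$ and $\tilde{\boldsymbol T}$ have the same law given $\mathcal U$. So $V_1$ can be centered at $E(V_1\mid\boldsymbol U_1)$ in the next display. Also, $\tilde{\boldsymbol T}$ does not involve $\boldsymbol\varepsilon_1$, because $c_0=0$. Therefore
$$E\big\{V_1(e^{\mathrm i\langle s,\boldsymbol T\rangle}-e^{\mathrm i\langle s,\tilde{\boldsymbol T}\rangle})\mid\mathcal U\big\}=e^{\mathrm i\langle s,B\gamma\rangle}\,Q(\boldsymbol U_1,c_1s)\prod_{i=2}^{\ell}g(c_is).\tag{A.1}$$
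Under (1.1) this vanishes, and $E\Psi=0$.

Conversely, suppose $\|E\Psi\|=0$. By continuity, $E\Psi(t,s)=0$ for all $(t,s)$. Uniqueness of Fourier transforms shows that (A.1) vanishes almost surely for each rational $s$. By continuity, almost surely it vanishes for all $s$.

Put $\boldsymbol W_i=(1,\phi(\boldsymbol U_i)^T)^T$. Let $L$ be the linear span of the support of its law, and let $k=\dim L\le r+1$. Fix a value $u_1$ of $\boldsymbol U_1$ with two properties: $\boldsymbol W_1$ lies in that support, and (A.1) vanishes identically in $s$ for almost every $(\boldsymbol U_2,\dots,\boldsymbol U_\ell)$. Almost every $u_1$ qualifies.

Complete the nonzero vector $\boldsymbol W_1$ to a basis of $L$ by support points $a_3,\dots,a_{k+1}$. For every $\eta>0$, the event
$$\|\boldsymbol W_2-\boldsymbol W_1\|<\eta,\qquad\|\boldsymbol W_i-a_i\|<\eta\quad(3\le i\le k+1)$$
has positive probability. On this event, for small $\eta$, the vectors $\boldsymbol W_1,\boldsymbol W_3,\dots,\boldsymbol W_{k+1}$ almost surely form a uniformly well conditioned basis of $L$. Hence $\boldsymbol W_1-\boldsymbol W_2=W^Ty$ for some $y$ with $\|y\|=O(\eta)$. It follows that $P_W(e_1-e_2)=P_Wy=O(\eta)$.

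Thus $c_1=1+O(\eta)$, and $c_i=O(\eta)$ for $i\ge2$. Letting $\eta\to0$ in (A.1) gives $Q(u_1,s)=0$ for every $s$. ∎

### B. Rearrangements and Generic Designs

Call a real matrix *generic* if its entries are algebraically independent over $\mathbb Q$. A random matrix with a Lebesgue density is almost surely generic.

Let $\mathcal C$ be a nonempty set of rearrangements of one vector in $\mathbb R^m$. Call $\mathcal C$ *paired* if, for every $c\in\mathcal C$ and every position $i$, some $c'\in\mathcal C$ with $c'\ne c$ has $c'_i=c_i$.

**Lemma 1.** *Let $r\ge1$, and let $G$ be a generic $m\times r$ matrix. If $G^Tc$ is constant on a paired set $\mathcal C$, then $m\ge2r+4$.*

Paired sets resemble the polygons that obstruct uniqueness in geometric tomography (Gardner and McMullen, 1980). Generic matrices and permutations also meet in unlabeled sensing (Unnikrishnan et al., 2018). We use no result from either area.

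*Proof.* Delete the positions that are constant on $\mathcal C$, together with the corresponding rows of $G$. This preserves the hypotheses, so assume that there are none. Let $D$ be the span of the differences of members of $\mathcal C$, and put $s=\dim D$. Then $D$ is orthogonal to $\mathbf 1$ and to the columns of $G$.

We use the following count. If $D$ has a basis with entries in a field $K\subset\mathbb R$, then the transcendence degree of $K$ satisfies
$$\operatorname{trdeg}_{\mathbb Q}K\ge rs.\tag{B.1}$$
Indeed, $D^\perp$ also has a basis over $K$. So the $mr$ independent entries of $G$ lie in a field generated over $K$ by $r(m-s)$ numbers.

Applying one invertible affine map to all entries of all members changes neither $D$ nor the hypotheses. We may thus make two entries equal to $0$ and $1$. Then (B.1) gives
$$rs\le m-2.\tag{B.2}$$

The members of $\mathcal C$ lie on a sphere. If $s\le1$, there are at most two of them, and such a set cannot be paired. Hence $s\ge2$.

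**Step 1: the case $s=2$.** Here $\mathcal C$ lies on a circle. Write an orthonormal basis of $D$ as an $m\times2$ matrix, and view its rows as complex numbers $z_1,\dots,z_m$. They are nonzero because no position is constant.

Two distinct points of the circle have the same $i$th entry exactly when they are mirror images in the diameter parallel to $z_i$. Since $\mathcal C$ is paired, it is invariant under each of these reflections. The product of two of them is a rotation that preserves a finite subset of the circle. So the angles between the $z_i$ are rational multiples of $\pi$. After rotating the basis, $z_i=\rho_i\zeta_i$, with $\rho_i$ real and $\zeta_i$ a root of unity.

Orthogonality to $\mathbf 1$ and orthonormality of the basis give
$$\sum_i\zeta_i\rho_i=0,\qquad\sum_i\zeta_i^2\rho_i^2=0.\tag{B.3}$$
The first equation defines a real subspace $\Lambda$ of dimension $m-2$, which has a basis with algebraic entries. The coordinates of $\rho$ in that basis have $m-3$ ratios to a nonzero coordinate. The space $D$ has a basis over the field generated by these ratios and the real algebraic numbers. By (B.1), $2r\le m-3$, and so $m\ge5$.

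A nondegenerate quadratic form on $\mathbb C^m$ cannot vanish on a subspace of dimension greater than $m/2$. Since $m-2>m/2$, the second form in (B.3) is not identically zero on $\Lambda$. The $m-3$ ratios therefore satisfy a nontrivial algebraic equation. Now (B.1) gives $2r\le m-4$, as required.

**Step 2: reduction of the case $s\ge3$.** Suppose that $s\ge3$ and $m\le2r+3$. By (B.2), we must have $r=1$, $m=5$ and $s=3$. It remains to exclude this case.

Now $G=(G_1,\dots,G_5)^T$ and $D=\{\mathbf 1,G\}^\perp$. The $G_i$ are distinct, so
$$\text{every nonzero vector of $D$ has at least three nonzero entries.}\tag{B.4}$$
Equality holds in (B.2), so the three entries other than $0$ and $1$ are algebraically independent. After another affine map, all five entries are algebraically independent. We call them the *values*.

Join a value to a position if some member of $\mathcal C$ puts it there. No position is constant, so every vertex of this bipartite graph has degree at least two. Suppose that every value has degree two. Then every position does too, and the graph is a union of at most two cycles. Each cycle has two perfect matchings, which forces $s\le2$.

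So some value $z$ occupies at least three positions, which we label $1,2,3$. Let $k(c)$ be the position of $z$ in $c$. For $k=1,2,3$, choose distinct $c^k,\tilde c^k\in\mathcal C$ with $z$ in position $k$. Put $\delta^k=c^k-\tilde c^k$, so that $\delta^k_k=0$. By (B.4), the span $F$ of $\delta^1,\delta^2,\delta^3$ has dimension at least two.

**Step 3: a linear relation.** We claim that there are a vector $A=(0,0,0,x,y)^T\ne0$ and numbers $\alpha\ne0$ and $\alpha_0$ such that
$$A^Tc=\alpha G_{k(c)}+\alpha_0\qquad(c\in\mathcal C).\tag{B.5}$$

Replace the value $z$ by $z+t$, so that $c$ becomes $c(t)=c+te_{k(c)}$. The $4\times4$ minors of the matrix of differences are integer polynomials in the five values. They vanish at an algebraically independent point, so they vanish identically. Hence, for every $t$, the differences of the $c(t)$ span a space $D_t\supset F$ of dimension at most three.

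Divide the differences $c(t)-c^1(t)$ by $t$ and let $t\to\infty$. Then $F$ and the vectors $e_{k(c)}-e_1$ together span at most three dimensions of $\mathbf 1^\perp$. Some nonconstant vector is orthogonal to all of them. Subtracting a multiple of $\mathbf 1$ gives a vector $A\ne0$ that is orthogonal to $F$ and vanishes at every position of $z$.

Since $A$ has three zero entries, it is not in the span of $\mathbf 1$ and $G$. Thus $F=\{\mathbf 1,G,A\}^\perp$, and the map $v\mapsto(G^Tv,A^Tv)$ has rank at most one on $D_1$. The points $(G_{k(c)},A^Tc)$ are therefore collinear. Their first coordinates are not all equal, so (B.5) holds. Finally, $\alpha\ne0$ because $A$ is not orthogonal to $D$.

In particular, the three numbers $A^Tc^k=A^T\tilde c^k$ are distinct. In the last two steps, $(k,l,l')$ runs over the cyclic orderings of $(1,2,3)$.

**Step 4: the subcase $xy\ne0$.** By (B.4) and $A^T\delta^k=0$, the entries $\delta^k_4$ and $\delta^k_5$ are both nonzero. Their ratio is $-y/x$ for each $k$. Each of these entries is a difference of two values.

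Suppose that the two differences involve different pairs of values. By algebraic independence, their ratio then determines the unordered pair $\{(c_4^k,c_5^k),(\tilde c_4^k,\tilde c_5^k)\}$. So $A^Tc^k$ is the same for all $k$, a contradiction.

Hence, for every $k$, passing from $c^k$ to $\tilde c^k$ swaps the values $a_k,b_k$ in positions $4,5$, and $x=y$. By (B.4), it also swaps the values $v_k,v_k'$ in positions $l,l'$. The equation $G^T\delta^k=0$ becomes
$$(v_k-v_k')(G_l-G_{l'})+(a_k-b_k)(G_4-G_5)=0.$$
Dividing by $v_k-v'_k$ and summing over $k$ gives
$$\sum_{k=1}^3\frac{a_k-b_k}{v_k-v_k'}=0.$$

The numbers $A^Tc^k=x(a_k+b_k)$ are distinct, so the pairs $\{a_k,b_k\}$ are distinct. So are their complements $\{v_k,v'_k\}$ among the four values other than $z$. As a rational function of the values, the first summand therefore has a pole that the other two lack. This contradicts algebraic independence.

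**Step 5: the subcase $xy=0$.** Say $y=0$. By (B.5), after an affine change of the values we have $c_4^k=\tilde c_4^k=G_k$ for $k=1,2,3$. The five values are then $G_1,G_2,G_3,z$ and one more, $w$.

By (B.4), passing from $c^k$ to $\tilde c^k$ cyclically permutes $G_l,G_{l'},w$ among the positions $l,l',5$. On these positions, $\delta^k$ is a nonzero multiple of
$$(G_{l'}-G_5,\;G_5-G_l,\;G_l-G_{l'}).$$
The three cyclic differences of a triple determine it up to translation and reflection. So the set $\{G_l,G_{l'},w\}$ is an affine image of $\{G_l,G_{l'},G_5\}$. Consequently $w=R_k(G_l,G_{l'},G_5)$, where $R_k$ is a rational function over $\mathbb Q$ that commutes with simultaneous affine maps of its arguments.

This holds for all three $k$, and the $G_i$ are algebraically independent. Hence $R_k$ depends on $G_5$ alone. Since it commutes with affine maps, $w=G_5$.

Consider the six arrangements of $G_l,G_{l'},G_5$ in positions $l,l',5$. Their inner products with $(G_l,G_{l'},G_5)$ are distinct polynomials, except for the two 3-cycles. Both 3-cycles give $G_lG_{l'}+G_{l'}G_5+G_5G_l$. Since $G^Tc^k=G^T\tilde c^k$, these are the arrangements that $c^k$ and $\tilde c^k$ use.

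Let $\sigma_1,\sigma_2$ be the first two elementary symmetric functions of $G_1,G_2,G_3,G_5$. Then
$$G^Tc^k=G_k^2+(z+G_4-\sigma_1)G_k+\sigma_2,\qquad k=1,2,3.$$
The left side does not depend on $k$. A monic quadratic cannot take one value at three distinct points, and this completes the proof. ∎

**Lemma 2.** *Let $r\ge1$ and $m\le2r+3$. Let $G$ be a generic $m\times r$ matrix, and let $H\in L^\infty(\mathbb R^m)$. Let $\Pi_i$ be the group of permutation matrices that fix position $i$. Suppose that, for every $i$ and every $\beta\in\mathbb R^r$,*
$$\sum_{\pi\in\Pi_i}H(\pi x+G\beta)=0\quad\text{for almost every }x.\tag{B.6}$$
*Then $H=0$ almost everywhere.*

*Proof.* Suppose that the support $\Sigma$ of the distributional Fourier transform $\hat H$ is nonempty. Choose a point of $\Sigma$ with the largest number of distinct entries. Let $\mathcal C$ be the set of its rearrangements that lie in $\Sigma$ and have the same image under $G^T$. By Lemma 1, $\mathcal C$ is not paired. So there are $c\in\mathcal C$ and $i$ such that no other member has $i$th entry $c_i$.

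Choose Schwartz functions $\rho$ on $\mathbb R^m$ and $\kappa$ on $\mathbb R^r$. Take their Fourier transforms to be radial bumps of radius $\eta$, centered at $c$ and $G^Tc$ respectively, and nonzero at the centers. Define
$$H_\pi(x)=\iint H(x-\pi y-G\beta)\rho(y)\kappa(\beta)\,dy\,d\beta .$$
These functions are bounded and smooth, and
$$\hat H_\pi(\xi)=\hat H(\xi)\,\hat\rho(\pi^T\xi)\,\hat\kappa(G^T\xi).$$
By (B.6), $\sum_{\pi\in\Pi_i}H_\pi(\pi x)=0$ for all $x$.

For small $\eta$, we have $H_\pi=0$ unless $\pi c\in\Sigma$ and $G^T\pi c=G^Tc$. For $\pi\in\Pi_i$, the choice of $c$ and $i$ then forces $\pi c=c$. Because $\hat\rho$ is radial about $c$, every such $\pi$ has $H_\pi=H_I$. Therefore
$$\sum_{\pi\in\Pi_i:\ \pi c=c}H_I(\pi x)=0.\tag{B.7}$$

Let $L=\{\xi:\xi_j=\xi_k\text{ whenever }c_j=c_k\}$. Entries that are distinct in $c$ remain distinct at nearby points. By maximality, all points of $\Sigma$ near $c$ lie in $L$. So, for small $\eta$, the distribution $\hat H_I$ has compact support in $L$.

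This distribution has finite order. For $v\perp L$, it is therefore annihilated by a sufficiently high power of $\langle v,\xi\rangle$. Thus $H_I$ is a polynomial along each line in direction $v$. Being bounded, it is constant along these lines.

If $\pi c=c$, then $\pi$ fixes $L$ pointwise, so $\pi x-x\perp L$. Hence $H_I(\pi x)=H_I(x)$, and (B.7) gives $H_I=0$. The multiplier defining $\hat H_I$ is nonzero at $c$, so this contradicts $c\in\Sigma$. ∎

### C. Proofs of Theorem 2 and Corollary 1

Theorem 1 gives the upper bound. For the lower bound, let $h$ be the kernel of an exact divergence of degree $m$. We may symmetrize $h$ and restrict to $V\in\{0,1\}$. We may also take $q=1$, by setting the other coordinates of $\boldsymbol X$ to zero.

**The case $r=0$.** Take $\boldsymbol U$ constant and $X\in\{0,1\}$. Then $\theta$ is a homogeneous polynomial of degree $m$ in the four cell probabilities. On the open positive orthant it is nonnegative, and it vanishes exactly where $\Delta=p_{00}p_{11}-p_{01}p_{10}$ does.

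The polynomial $\Delta$ is irreducible, and its positive zeros are Zariski dense in its zero set. Hence $\theta=\Delta\theta_1$ for a polynomial $\theta_1$. Since $\Delta$ changes sign at these zeros and $\theta$ does not, $\theta_1$ vanishes there too. So $\Delta^2$ divides the nonzero polynomial $\theta$, and $m\ge4$.

From now on let $r\ge1$, and suppose that $m\le2r+3$.

**The kernel is bounded.** Otherwise there are points with $|h(z_1^{(n)},\dots,z_m^{(n)})|\ge(m2^n)^m$ for all $n\ge1$. Assign mass $1/(m2^n)$ to each $z_i^{(n)}$. Under the resulting law $E|h|=\infty$, contrary to Definition 1(i).

**The kernel is degenerate.** Suppose $\theta(P)=0$, and let $\psi$ be bounded with $E_P\psi=0$. The polynomial $t\mapsto\theta((1+t\psi)P)$ is nonnegative near $0$ and vanishes at $0$. So its derivative at $0$, which is $mE_P\{h\,\psi(Z_1)\}$, vanishes. Since also $E_Ph=0$, we obtain
$$E_P(h\mid Z_1)=0\quad\text{a.s.}\tag{C.1}$$

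**Freezing the design.** Let $\mu$ be a law under which $\phi(\boldsymbol U)$ has a density, and put $\nu=\mathrm{Bernoulli}(1/2)\otimes\mu$. Write $y_i=(v_i,u_i)$ and $y=(y_1,\dots,y_m)$. Let $G_y$ have rows $\phi(u_i)^T$, and put
$$H_y(x)=h((y_1,x_1),\dots,(y_m,x_m)).$$

Let $(V,\boldsymbol U)$ have a $\nu$-density $a$ that is bounded and bounded away from zero. Let $\varepsilon$ be independent of $(V,\boldsymbol U)$, with a positive density $f$. Set $X=\beta^T\phi(\boldsymbol U)+\varepsilon$. This law satisfies (1.1), so (C.1) applies.

For $\chi\in L^1(\mathbb R)$, define
$$J(y)=\int H_y(x+G_y\beta)\,\chi(x_1)\prod_{i\ge2}f(x_i)\,dx.$$
By (C.1), for every bounded $b$,
$$\int J(y)\,b(y_1)\prod_{i\ge2}a(y_i)\,d\nu^m(y)=0.$$
By homogeneity, $a$ and $f$ need not integrate to one.

The function $J$ is symmetric in $y_2,\dots,y_m$. Substitute $a=\sum_{i\ge2}t_ia_i$ with $t_i>0$, and extract the coefficient of $t_2\cdots t_m$. By multilinearity, $J$ is orthogonal to every product of bounded functions. Hence $J=0$ for $\nu^m$-almost every $y$.

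Because $h$ is bounded, $J(y)$ is continuous in $(\beta,\chi,f)\in\mathbb R^r\times L^1\times L^1$. Using countable dense sets, we find a single null set outside which $J(y)=0$ for all $\beta$, all $\chi$ and all integrable $f\ge0$. The same polarization, now in $f$, gives (B.6) for $H_y$ and $G_y$ with $i=1$. By symmetry of $h$, the argument applies to every $i$.

**The contradiction.** The matrix $G_y$ is generic for almost every $y$. Lemma 2 shows that $h=0$ almost everywhere with respect to $(\nu\otimes\mathrm{Lebesgue})^m$.

Take independent $\boldsymbol U\sim\mu$ and $X\sim N(0,1)$, and set $V=\mathbf 1\{X>0\}$. This law is absolutely continuous with respect to $\nu\otimes\mathrm{Lebesgue}$, so $\theta=0$. Its design lies in $\mathcal P_\phi$, but (1.1) fails. This contradicts Definition 1(ii) and proves Theorem 2. ∎

**Proof of Corollary 1.** For binary $V$, conditional independence is the same as (1.1). This gives the lower bound in (a).

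For the upper bound, replace $V_1$ in $\Psi$ by $e^{\mathrm i\lambda V_1}$, and integrate $\|E\Psi\|^2$ against a positive even density in $\lambda$. The degree is still $2r+4$. By continuity, the result vanishes if and only if $E\Psi=0$ for every $\lambda$. The proof of Theorem 1(b) applies to complex responses. So this happens if and only if
$$E(e^{\mathrm i\lambda V}\mid\boldsymbol U,\boldsymbol X)=E(e^{\mathrm i\lambda V}\mid\boldsymbol U)\quad\text{for every }\lambda,$$
which is conditional independence.

For (b), splitting the binary digits of one uniform coordinate gives a nondegenerate Borel map $\phi:\mathbb R^d\to\mathbb R^r$ for every $r$. The class in (b) contains each such $\mathcal P_\phi$. An exact divergence on it would have degree at least $2r+4$ for all $r$. ∎

### D. Proof of Theorem 3

We use the following case of Theorem 3.5 of Pinelis (1994). For fixed elements $x_b$ of a Hilbert space and independent uniform signs $\xi_b$,
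$$P\Big(\Big\|\sum_b\xi_bx_b\Big\|\ge t\Big)\le2e^{-t^2/(2A)}\qquad\text{whenever }\sum_b\|x_b\|^2\le A.$$

Let $\Psi_{bj}$ be the element for block $b$ and predictor $j$, and let $\bar\Psi_j$ be the average over blocks. Let $Y_{(b)}$ be the first response in block $b$. Then $\|\Psi_{bj}\|\le2|Y_{(b)}|$ for all $j$.

Condition on the data and take $A=4\sum_bY_{(b)}^2$. A union bound and integration give
$$E_\xi\max_j\Big\|\sum_b\xi_b\Psi_{bj}\Big\|^2\le2A\log(2ep).$$
By symmetrization, $M=\max_j\|\bar\Psi_j-E\Psi_{1j}\|$ therefore satisfies
$$E(M^2)\le\frac{32\sigma^2\log(2ep)}{N}.$$

Next,
$$\hat\omega_j=\|\bar\Psi_j\|^2-\frac1{N-1}\Big(\frac1N\sum_b\|\Psi_{bj}\|^2-\|\bar\Psi_j\|^2\Big).$$
The subtracted term lies between $0$ and $R=A/\{N(N-1)\}$, and $E(R)\le8\sigma^2/N$.

Suppose that $M\le\sqrt\tau/5$ and $R\le2\tau/5$. For an inactive $j$, Theorem 1(b) gives $E\Psi_{1j}=0$, so $\hat\omega_j\le\tau/25$. For $j\in\mathcal D_S$, condition (A3) gives
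$$\hat\omega_j\ge(\sqrt2-1/5)^2\tau-2\tau/5>\tau.$$
Hence $\hat{\mathcal D}_S=\mathcal D_S$.

By Markov's inequality, the bounds on $M$ and $R$ fail with total probability at most
$$\frac{\{800\log(2ep)+20\}\,\sigma^2}{N\tau}\le\frac{820\,\sigma^2\log(2ep)}{N\tau}.$$
This proves the theorem. ∎
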